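\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Convergence Proof for Learning\\ Minimax Risk Classifiers in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax risk classifiers (MRCs) with many features can be learned by the constraint generation algorithm of Bondugula, Mazuelas, and P\'erez. Their main theorem states that the worst-case error probabilities of the iterates eventually stay within $\epsilon\|\bmu^*\|_1$ of the optimum. The existing proof combines a perturbed pair of linear programs, a separate theorem on warm-starts, and a cited termination property. In this paper, we replace these three ingredients with one weighted average and one short step along a segment. The bound is obtained for every run that stops, with any solver. Termination is proved directly, under a condition on ties that includes the usual textbook hypotheses. An example with two features shows that some such condition is needed for the theorem to be true.
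\end{abstract}

\section{Introduction}

Classification problems in fields such as genomics often have far more features than samples. MRCs are attractive in that regime because training also yields a worst-case error probability \citep{MZP20,MRG23}. They are learned by solving an L1-penalized linear program (LP) whose size grows with the number of features.

Constraint generation avoids the full LP by working with a few features at a time. \citet[Theorem~1]{DMW22} analyze this approach for support vector machines. Adapting a bound of \citet{DL05}, they control the optimality gap by the largest dual violation times the 1-norm of a solution. Their algorithm terminates because it never removes a feature. \citet{BMP23} give an algorithm for MRCs that both adds and removes features. Their main result (Theorem~3 there) states that, for some $k_0\geq1$, the values $\R^k$ of the iterates satisfy
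\begin{equation}\label{eq:main}
\R^*\leq\R^k\leq\R^*+\epsilon\|\bmu^*\|_1\qquad\text{for all }k\geq k_0,
\end{equation}
where $\bmu^*$ and $\R^*$ are a solution and the value of the full LP, and $\epsilon$ is the violation threshold. The proof follows that of \citet{DMW22}, adds a monotonicity theorem, and refers to \citet{BT97} for termination. The extension in \citet{BMP25} uses the same reference for termination when constraints are removed.

Removing constraints is known to require care \citep{Top70,Mur73}. The guarantee in \citet[Section~6.1]{BT97} assumes nondegeneracy or lexicographic pivoting. Related methods in distributed optimization keep only active constraints and work with a uniquely determined solution of each subproblem, such as the one of least norm \citep{CSBC14,BNA14}.

This paper gives a short, self-contained proof of \eqref{eq:main}. Its two ideas are classical: the computation behind weak duality, and the fact, used in the works just cited, that inactive constraints do not affect the optimum of a convex program. We contribute the following.
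\begin{itemize}
\item We obtain \eqref{eq:main} for every run that stops, which is the premise of the original proof, without an auxiliary LP or complementary slackness.
\item We derive monotonicity and termination together from a single point on a segment, so that neither warm-starts nor simplex theory enter the proof.
\item We show that \eqref{eq:main} can fail if the solver chooses arbitrarily among optimal solutions. The original statement has no hypothesis on this choice, so it must be read with one, such as those of the reference it relies on.
\end{itemize}

\paragraph{Notations:} Vectors and matrices are set in bold; $|\cdot|$, $\preceq$, and $\succeq$ act on vectors component by component; $\one$ is the all-ones vector; $\mathbf{e}_y$ is the $y$-th coordinate vector; and $\Delta$ is the set of probability vectors indexed by the rows of the matrix $\F$ defined below.

\section{Preliminaries}

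This section recalls the optimization problems and the algorithm to which \eqref{eq:main} refers.

\subsection{Problem formulation}

Let $\mathcal{X}$ and $\mathcal{Y}$ be finite sets of instances and labels, and let $\Phi:\mathcal{X}\times\mathcal{Y}\to\mathbb{R}^m$ be a feature mapping. Given vectors $\btau$ and $\blam\succeq\mathbf{0}$, an MRC minimizes the largest error probability over the distributions $\mathrm{p}$ with $|\mathbb{E}_{\mathrm{p}}\Phi-\btau|\preceq\blam$. For each $x\in\mathcal{X}$ and nonempty $\mathcal{C}\subseteq\mathcal{Y}$, the matrix $\F$ has a row $\sum_{y\in\mathcal{C}}\Phi(x,y)^\T/|\mathcal{C}|$ and the vector $\bb$ has a component $1/|\mathcal{C}|-1$. Learning with the features in $\J\subseteq\{1,\ldots,m\}$ is the problem
\[
\mathcal{P}_\J:\quad\min_{\bmu,\nu}\ \nu-\btau^\T\bmu+\blam^\T|\bmu|
\quad\text{s.t.}\quad\F\bmu-\nu\one\preceq\bb,\quad\mu_i=0\ \text{for }i\notin\J.
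\]
\citet{BMP23} write it as an LP by replacing $\bmu$ with $\bmu^+-\bmu^-$ and $|\bmu|$ with $\bmu^++\bmu^-$, where $\bmu^\pm\succeq\mathbf{0}$. Since $\blam\succeq\mathbf{0}$, this changes neither the optimal value nor the optimal $\bmu$. The dual LP is
\[
\mathcal{D}_\J:\quad\max_{\al\in\Delta}\ -\bb^\T\al
\quad\text{s.t.}\quad v_i(\al)\leq0\ \text{for }i\in\J,
\]
where $\bv(\al)=|\F^\T\al-\btau|-\blam$ is the vector of violations. Each $v_i$ is continuous and convex.

We write $\mathcal{P}$ for the problem with all the features. As in the original theorem, it is assumed to have a solution $(\bmu^*,\nu^*)$, with value $\R^*$. Each $\mathcal{P}_\J$ is feasible (take $\bmu=\mathbf{0}$, $\nu=1$) and is bounded below by $\R^*$. A feasible LP with bounded objective and its dual both have solutions, with equal values \citep[Corollary~2.3 and Theorem~4.4]{BT97}. This fact makes the algorithm well defined, and it is the only external result that our two theorems use.

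\subsection{Algorithm with greedy feature selection}

Algorithm~\ref{alg} restates the method of \citet{BMP23}. The cap on the number of iterations is omitted, as it must be in a statement about convergence. The solver may use any warm-start.

\begin{algorithm}[H]
\caption{Constraint generation for MRCs \citep{BMP23}}\label{alg}
\textbf{Input:} initial features $\J_1$, threshold $\epsilon\geq0$, integer $n_{\max}\geq1$
\begin{algorithmic}[1]
\For{$k=1,2,\ldots$}
\State obtain solutions $(\bmu^k,\nu^k)$ of $\mathcal{P}_{\J_k}$ and $\al^k$ of $\mathcal{D}_{\J_k}$, with common value $\R^k$
\State $\A_k\gets\{i:\ v_i(\al^k)>\epsilon$ and $v_i(\al^k)$ is among the $n_{\max}$ largest violations$\}$
\State $\J_{k+1}\gets\{i\in\J_k:\ v_i(\al^k)=0\}\cup\A_k$
\State \textbf{stop} if $\A_k=\emptyset$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm stops at iteration $k_0$ exactly when $\bv(\al^{k_0})\preceq\epsilon\one$. Afterwards one may either set $\R^k=\R^{k_0}$ or keep iterating; the proof below covers both readings of \eqref{eq:main}.

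We say that \emph{ties are broken consistently} if there is a convex function $\psi:\Delta\to\mathbb{R}$ such that each $\al^k$ is the only minimizer of $\psi$ among the solutions of $\mathcal{D}_{\J_k}$. Section~\ref{sec:results} shows that this includes nondegenerate problems and lexicographic pivoting.

\section{Theoretical analysis of the algorithm}

The next result contains the convergence theorem of \citet{BMP23}, together with the monotonicity and termination properties on which their proof depends.

\begin{theorem}\label{th:main}
For any choice of solutions in Algorithm~\ref{alg}, every iteration $k$ satisfies
\begin{equation}\label{eq:chain}
\R^*\leq\R^{k+1}\leq\R^k\leq\R^*+\bv(\al^k)^\T|\bmu^*|.
\end{equation}
In particular, if the algorithm stops at iteration $k_0$, then
\[
\R^*\leq\R^k\leq\R^*+\epsilon\|\bmu^*\|_1\qquad\text{for all }k\geq k_0.
\]
If ties are broken consistently, the algorithm stops at some $k_0\leq2^m$.
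\end{theorem}

\begin{proof}
Every $\mathcal{P}_\J$ is a restriction of $\mathcal{P}$, which gives the lower bound.

\emph{Average.} Averaging the constraints $\F\bmu^*-\nu^*\one\preceq\bb$ with weights $\al^k$ gives
\begin{align}
\R^k=-\bb^\T\al^k&\leq\nu^*-(\F^\T\al^k)^\T\bmu^*\nonumber\\
&=\R^*+(\btau-\F^\T\al^k)^\T\bmu^*-\blam^\T|\bmu^*|
\ \leq\ \R^*+\bv(\al^k)^\T|\bmu^*|.\label{eq:avg}
\end{align}

\emph{Segment.} For small $t\in(0,1)$, the point $\be=(1-t)\al^k+t\al^{k+1}$ is feasible for $\mathcal{D}_{\J_k}$. Indeed, a constraint that is slack at $\al^k$ holds at $\be$ by continuity. A constraint that is tight at $\al^k$ is kept in $\J_{k+1}$, so it holds at both endpoints and hence at $\be$. The value of $\be$ is therefore
\[
(1-t)\R^k+t\R^{k+1}\leq\R^k,
\]
that is, $\R^{k+1}\leq\R^k$. This proves \eqref{eq:chain}, and the second claim follows from $\bv(\al^{k_0})\preceq\epsilon\one$.

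Now let ties be broken consistently, and suppose that $\A_k\neq\emptyset$ and $\R^{k+1}=\R^k$. Then $\be$ solves $\mathcal{D}_{\J_k}$. It differs from $\al^k$, because the constraints in $\A_k$ hold at $\al^{k+1}$ and fail at $\al^k$. Hence
\[
\psi(\al^k)<\psi(\be)\leq(1-t)\psi(\al^k)+t\psi(\al^{k+1}).
\]
Thus, until the algorithm stops, each iteration either lowers $\R^k$, or keeps it and raises $\psi(\al^k)$. Both numbers are determined by $\J_k$, so none of the $2^m$ subsets is visited twice.
\end{proof}

Inequality \eqref{eq:chain} is slightly sharper than \eqref{eq:main}, since it involves only the violations on the support of $\bmu^*$. The proof uses nothing about the form of $\F$ and $\bb$, and it allows any $\J_1$, $n_{\max}\geq1$, and $\epsilon\geq0$.

\section{Further results}\label{sec:results}

This section compares the proof with the existing one and examines the condition on ties. None of it is needed for Theorem~\ref{th:main}.

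\paragraph{Comparison with the existing proof:} Table~\ref{tab} lists what each argument uses. The average \eqref{eq:avg} is a direct form of the weak duality argument of \citet{DMW22}, and it saves the construction of a second pair of LPs. The larger saving comes from the segment, which replaces both the monotonicity theorem and the cited termination theory.

\begin{table}[H]
\centering\small
\caption{Ingredients of the two proofs of \eqref{eq:main}.}\label{tab}
\begin{tabular}{lp{8.2cm}l}
\toprule
Claim & \citet{BMP23} & This paper\\
\midrule
Upper bound & Second primal--dual pair with $\blam+\epsilon\one$, feasibility for each, and the weak duality theorem & One average\\[2pt]
Monotonicity & Separate theorem on the warm-start, which needs removed features to have zero coefficients (complementary slackness) & The point $\be$\\[2pt]
Termination & Cited; the reference rests on simplex bases and anticycling & The same point $\be$\\
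\bottomrule
\end{tabular}
\end{table}

\paragraph{Rules that break ties consistently:} If each $\mathcal{D}_{\J_k}$ has a single solution, as happens when the optimal primal bases are nondegenerate, any solver qualifies with $\psi=0$. The least-norm rule of \citet{BNA14} corresponds to $\psi(\al)=\al^\T\al$.

Lexicographic pivoting, with the basis carried from one subproblem to the next, amounts to replacing $\bb$ with $\bb+\mathbf{B}(\delta,\delta^2,\ldots)^\T$ for a fixed invertible matrix $\mathbf{B}$ and all small $\delta>0$. It therefore returns the solution of $\mathcal{D}_\J$ for which $\mathbf{B}^\T\al$ is lexicographically smallest. The solution sets of all the $\mathcal{D}_\J$ are polytopes with finitely many vertices in total. For one sufficiently small $\delta$, the linear function $\psi(\al)=\sum_j\delta^j(\mathbf{B}^\T\al)_j$ ranks these vertices strictly in that lexicographic order, so this rule also qualifies.

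\paragraph{Arbitrary tie-breaking:} The following example shows that the condition on ties cannot simply be deleted. It uses one-hot features and the sample estimates of \citet{BMP23}: $\btau$ is the sample mean of $\Phi$, and $\blam$ is its sample standard deviation divided by $\sqrt{n}$ (we normalize the variance by $n-1$).

\begin{theorem}\label{th:cycle}
Let $\mathcal{X}=\{-1,1\}$, $\mathcal{Y}=\{1,2\}$, and $\Phi(x,y)=x\,\mathbf{e}_y$. Take five samples $(1,1)$ and five samples $(-1,2)$, so that $\btau=(\frac12,-\frac12)^\T$ and $\blam=(\frac16,\frac16)^\T$. For any $0\leq\epsilon<\frac13$ and $n_{\max}\geq1$, Algorithm~\ref{alg} has an infinite run with $\R^k>\R^*+\epsilon\|\bmu^*\|_1$ for all $k$.
\end{theorem}

\begin{proof}
The constraints of $\mathcal{P}$ are $\nu\geq|\mu_1|$, $\nu\geq|\mu_2|$, and $\nu\geq\frac12+\frac12|\mu_1+\mu_2|$. Under them, the objective satisfies
\[
\nu-\tfrac12(\mu_1-\mu_2)+\tfrac16\|\bmu\|_1\ \geq\ \nu-\tfrac13\|\bmu\|_1\ \geq\ \tfrac13\nu\ \geq\ \tfrac16.
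\]
Equality holds at $\bmu=(\frac12,-\frac12)^\T$, $\nu=\frac12$, and it forces $\|\bmu\|_1=2\nu=1$. So $\R^*=\frac16$ and $\|\bmu^*\|_1=1$.

Let $\al^\pm$ put unit mass on the row $(\pm1,\mathcal{Y})$. Then $\F^\T\al^\pm=\pm(\frac12,\frac12)^\T$, and
\[
-\bb^\T\al^\pm=\tfrac12,\qquad
\bv(\al^+)=(-\tfrac16,\tfrac56)^\T,\qquad
\bv(\al^-)=(\tfrac56,-\tfrac16)^\T.
\]
No point of $\Delta$ has value above $\frac12$, so $\al^+$ solves $\mathcal{D}_{\{1\}}$ and $\al^-$ solves $\mathcal{D}_{\{2\}}$. Start from $\J_1=\{1\}$ and let the solver return these solutions. Each iteration removes the current feature and adds the other one, so $\R^k=\frac12>\frac16+\epsilon$ for all $k$.
\end{proof}

In this run the dual solutions are vertices, and the primal warm-start $(\bmu,\nu)=(\mathbf{0},\frac12)$ stays optimal throughout. The run is thus allowed by the published algorithm, although we do not claim that any particular software produces it.

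A classical safeguard \citep{Geo70} restores termination for every solver: remove features only at iterations with $\R^k<\R^{k-1}$. The proof of \eqref{eq:chain} is unchanged, because tight constraints are still kept. Since $\R^k$ takes finitely many values, removals eventually cease, and $\J_k$ then grows until the algorithm stops.

\paragraph{Error probability of the iterates:} The computation \eqref{eq:avg} also gives the risk bound that \citet[Theorem~2]{BMP23} take from \citet{MRG23}. Let $a(x,y)=\Phi(x,y)^\T\bmu^k-\nu^k+1$. The MRC $\mathrm{h}^k(\cdot|x)$ is proportional to the positive part of $a(x,\cdot)$, and is uniform if that part vanishes. Row $(x,\mathcal{C})$ of the constraints reads $\sum_{y\in\mathcal{C}}a(x,y)\leq1$, so the normalizing constant is at most one and $\mathrm{h}^k(y|x)\geq a(x,y)$. Under any distribution $\mathrm{p}$, the error probability of $\mathrm{h}^k$ is therefore at most
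\[
1-\mathbb{E}_{\mathrm{p}}a=\nu^k-(\mathbb{E}_{\mathrm{p}}\Phi)^\T\bmu^k\leq\R^k+\big(|\mathbb{E}_{\mathrm{p}}\Phi-\btau|-\blam\big)^\T|\bmu^k|.
\]

\section{Conclusion}

We proved the convergence of constraint generation for MRCs in two elementary steps. An average of the primal constraints bounds the optimality gap, and a short step between consecutive dual solutions gives both monotonicity and termination. The bound holds for every run that stops, and every run with consistent tie-breaking stops. With unrestricted tie-breaking, the algorithm can alternate forever between two features without approaching the optimum.

\end{document}
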